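# On Piecewise Smooth Solutions of Generic Parametric Copositive Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how the solutions of a pair of dual copositive programming problems depend on the data. A theorem of Kostyukova gives a local $C^1$ solution path under uniqueness, strict complementarity and two conditions on the zeros of the optimal matrix. We assume only that the constraint matrices are linearly independent and that both problems are strictly feasible. Outside a set of data of codimension at least two, the solutions are then locally described by one or two analytic branches. Each branch solves a finite system of bilinear and linear equations and continues analytically through the hypersurface where it stops being optimal. Consequently, if the cost vector and the free matrix are $C^k$ functions of one parameter, then after almost any constant shift of these functions the solutions are piecewise $C^k$ on every compact interval of strict feasibility. At the finitely many breakpoints the derivatives have finite one-sided limits, and the primal and dual solutions never jump together. Codimension two is optimal, and the result fails for general semialgebraic cones.

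**Keywords:** Copositive programming, completely positive matrices, parametric problems, generic singularities, Puiseux expansions.

**Mathematics Subject Classification:** 90C31, 90C25, 90C22, 32B20.

## 1. Introduction

In a copositive programming (CoP) problem, a linear function is minimized over an affine section of the cone of copositive matrices. The dual problem is posed over the completely positive cone. When the data depend on a parameter, one would like to know whether the solutions move smoothly, which equations they satisfy, and what happens when these equations change. The difficulty is that an optimal matrix may have a continuum of zeros, whose structure varies with the parameter.

Kostyukova [13, Theorem 5.1], building on [12], obtained a local $C^1$ path of primal and dual solutions from a finite bilinear system. The theorem requires unique and strictly complementary unperturbed solutions, together with two conditions on the minimal zeros of the optimal matrix. These hypotheses can fail on an open set of data. They also exclude the parameter values at which the solution has a corner or a jump, and such values cannot in general be removed by perturbing the family (see Example 6.1).

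Several related results are known. Uniqueness and strict complementarity are generic in linear conic programming [6]. Bolte, Daniilidis and Lewis [2] showed that the minimizer of a generic linear function over a compact convex semialgebraic set depends smoothly on that function. Their exceptional set can have codimension one, so a curve of data need not avoid it. Generic one-parameter singularities have been classified for nonlinear [9] and semi-infinite [10] problems. Genericity there refers to arbitrary smooth perturbations of the constraints, which do not preserve the class of CoP problems. For linearly parametrized semidefinite problems the number of transition points is finite [7], and the possible types of points on a semidefinite solution trajectory are classified in [1]. That classification does not say whether derivatives stay bounded near an irregular point.

Here we describe the solutions of CoP problems at, and on both sides of, singularities of codimension one. Theorem 5.1 covers all strictly feasible data outside a set of codimension at least two and uses none of the four hypotheses of [13]. Theorem 5.2 gives the resulting global description of generic one-parameter families. For every analytic family with unique and strictly complementary unperturbed solutions, we also obtain one-sided $C^1$ paths without the two conditions on zeros.

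Subanalytic geometry alone yields expansions of the solutions in fractional powers of the distance to a singular hypersurface. Such powers do arise in conic optimization, for instance along central paths [14]. Our main task is to prove that they are absent at generic points of every hypersurface of strictly feasible data. To our knowledge, this has not been shown before, even for semidefinite problems.

Section 2 states the problem and recalls the theorem of [13]. Section 3 collects auxiliary results, and Section 4 excludes fractional powers. The main theorems are proved in Section 5. Section 6 contains examples, and Section 7 concludes.

## 2. Notation and problem statement

Let $[p]=\{1,\dots,p\}$, and let $e_k$ denote the coordinate vectors. The space $\mathbb S(p)$ of symmetric $p\times p$ matrices carries the product $X\bullet U=\operatorname{trace}(XU)$. The copositive cone and its dual are

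$$COP(p)=\{X\in\mathbb S(p): t^\top Xt\ge0\ \ \forall t\in\mathbb R^p_+\},\qquad CP(p)=\{VV^\top: V\in\mathbb R_+^{p\times N}\},$$

where $N=p(p+1)/2$. For $P\subseteq[p]$, we write $X_P$ and $t_P$ for the corresponding principal submatrix and subvector. If $W$ is indexed by $P$, then $\mathcal B_P(W)\in\mathbb S(p)$ is $W$ padded with zeros.

A *zero* of $X\in COP(p)$ is a nonzero vector $t\ge0$ with $t^\top Xt=0$. It is well known (see [3]) that a zero $t$ with support $P$ satisfies

$$Xt\ge0,\qquad X_Pt_P=0,\qquad X_P\succeq0. \tag{1}$$

We call a set or a map *definable* if it is globally subanalytic. Semialgebraic maps are definable, and so are restrictions of analytic maps to compact boxes. We use definable choice, analytic cell decomposition and curve selection as presented in [5].

By a *family* we mean definable analytic maps $A_0,\dots,A_n:\Theta\to\mathbb S(p)$ on an open set $\Theta\subseteq\mathbb R^l$, with $A_1(\theta),\dots,A_n(\theta)$ linearly independent for every $\theta$. For a *data point* $d=(\theta,c)\in\Theta\times\mathbb R^n$, consider the problems

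$$\mathbf P(d):\quad \min\ c^\top x\quad\text{s.t. }\ \mathcal X(\theta,x):=A_0(\theta)+\sum_{m=1}^nA_m(\theta)x_m\in COP(p),$$

$$\mathbf D(d):\quad \max\ -A_0(\theta)\bullet U\quad\text{s.t. }\ A_m(\theta)\bullet U=c_m\ \ \forall m\in[n],\quad U\in CP(p).$$

The family is *complete* if the free matrix $A_0$ is an independent parameter. This means that $\theta=(\theta',A_0)\in\Theta'\times\mathbb S(p)$ and that $A_1,\dots,A_n$ depend only on $\theta'$. In the basic example, $A_1,\dots,A_n$ are constant and $d=(A_0,c)$. The parametric problems of [13] are the smooth curves $\varepsilon\mapsto(A_0(\varepsilon),c(\varepsilon))$ in this data space.

Let $\Omega$ be the set of data points at which both problems are strictly feasible, that is, have feasible matrices in the interiors of their cones. It is open and definable. On $\Omega$, both problems attain a common optimal value $v(d)$. A feasible pair $(x,U)$ is optimal exactly when $X\bullet U=0$, where $X=\mathcal X(\theta,x)$.

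Near any point of $\Omega$ one can choose strictly feasible matrices $\hat X,\hat U$ depending continuously on $d$. Optimal pairs satisfy $X\bullet\hat U+\hat X\bullet U=\hat X\bullet\hat U$. Hence the optimal sets are locally uniformly bounded, and $v$ is continuous. Since $v$ is a concave support function of $c$ and, for a complete family, a convex support function of $A_0$, we have

$$\operatorname{Sol}\mathbf P(d)=\partial_cv(d),\qquad \operatorname{Sol}\mathbf D(d)=-\partial_{A_0}v(d). \tag{2}$$

Here $\partial_c$ is the superdifferential and $\partial_{A_0}$ is the subdifferential. The second formula is used only for complete families.

Given a collection $\mathcal P$ of subsets of $[p]$, we follow [13] and consider the following system in $x$ and symmetric matrices $W(P)$, $P\in\mathcal P$, where again $X=\mathcal X(\theta,x)$:

$$X_PW(P)+W(P)X_P=0\ \ \forall P\in\mathcal P,\qquad \sum_{P\in\mathcal P}(A_m(\theta))_P\bullet W(P)=c_m\ \ \forall m\in[n]. \tag{3}$$

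To a solution of (3) we associate the matrix

$$U=\sum_{P\in\mathcal P}\mathcal B_P(W(P)). \tag{4}$$

To recall the result of [13], let $(x^*,U^*)$ be a complementary optimal pair at $d^*=(\theta^*,c^*)$, and put $X^*=\mathcal X(\theta^*,x^*)$. Let $\tau(j)$, $j\in J$, be the normalized zeros of $X^*$ with minimal supports. Let $J(s)$, $s\in S$, be the maximal subsets of $J$ on which all products $\tau(i)^\top X^*\tau(j)$ vanish. Denote by $P_*(s)$ the union of the supports of $\tau(j)$, $j\in J(s)$, and let $J_b(s)\subseteq J(s)$ index a basis of the span of these vectors. The hypotheses are as follows.

- **(A1)** The solutions $x^*$ and $U^*$ are unique.
- **(A2)** $U^*$ lies in the relative interior of $CP(p)\cap X^{*\perp}$.
- **(A3)** $P_*(s)=\{k:(X^*\tau(j))_k=0\}$ for all $j\in J(s)$ and $s\in S$.
- **(A4)** The matrices $(\tau(i)+\tau(j))(\tau(i)+\tau(j))^\top$, with $i\le j$ in $J_b(s)$ and $s\in S$, are linearly independent.

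Condition (A1) implies $d^*\in\Omega$. Indeed, if one problem is not strictly feasible, separation gives a recession direction of the optimal set of the other.

**Theorem 2.1** ([13, Theorem 5.1]). *Let $A_1,\dots,A_n$ be constant, let $A_0(\varepsilon)$ and $c(\varepsilon)\ne0$ be smooth, and let (A1)–(A4) hold at $\varepsilon=0$. Put $\mathcal P=\{P_*(s):s\in S\}$. Then (3) has a solution $(x^*,W^*)$ at $\varepsilon=0$ that represents $U^*$ and has a unique $C^1$ continuation for small $|\varepsilon|$. Together with (4), this continuation gives primal and dual optimal solutions.*

The proof in [13] also shows that the Jacobian of (3) is nonsingular at $(x^*,W^*)$ and that $X^*_P+W^*(P)\succ0$ for $P\in\mathcal P$. Our aim is to describe the solutions without (A1)–(A4).

## 3. Preliminaries

A map $f(r,y)$, defined for small $r\ge0$ and for $y$ near $y^*$, is a *Puiseux map* if $(u,y)\mapsto f(u^q,y)$ extends analytically to a neighborhood of $(0,y^*)$ for some integer $q\ge1$. Such a map has an expansion

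$$f(r,y)=\sum_{\gamma\in\{0,\,1/q,\,2/q,\dots\}}f^{[\gamma]}(y)\,r^\gamma,$$

whose coefficients are analytic on a common box. We set $f^{[\gamma]}=0$ for all other $\gamma$. For $r>0$ the series can be differentiated term by term.

Non-integer exponents are called *fractional*. The terms with integer exponents form the *integer part* of $f$, which is analytic near $(0,y^*)$. Analytic coordinate changes that preserve the half-space $r\ge0$ preserve the class of Puiseux maps.

We use Pawłucki's Puiseux theorem with parameters.

**Theorem 3.1** ([15]). *Let $Y\subset\mathbb R^k$ be open, bounded and definable, and let $f$ be a bounded definable analytic map on $(0,1)\times Y$. For all $y^*\in Y$ outside a definable set of dimension less than $k$, the map $f$ extends to a Puiseux map near $(0,y^*)$.*

**Corollary 3.2.** *Let $f$ be a locally bounded definable map on $\Omega$. There are definable sets $\mathcal E\subseteq\mathcal H\subset\Omega$, closed in $\Omega$ and of codimensions at least two and one respectively, with the following properties. The map $f$ is analytic on $\Omega\setminus\mathcal H$. Near each point of $\mathcal H\setminus\mathcal E$ there are analytic coordinates $(r,y)$ in which $\mathcal H=\{r=0\}$ and both $f(r,y)$ and $f(-r,y)$, $r>0$, extend to Puiseux maps.*

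*Proof.* Take an analytic cell decomposition for $f$, and let $\mathcal H$ be the union of the non-open cells in $\Omega$. After a set of codimension at least two is discarded, $\mathcal H$ is a finite union of relatively open pieces. Each piece is the graph of a definable analytic function $g$ on an open subset $Y$ of a coordinate hyperplane. After discarding another such set, we find a definable analytic function $\delta>0$ on $Y$ such that

$$(y,\,g(y)\pm u\delta(y))\in\Omega\setminus\mathcal H\quad\text{for }0<u<1.$$

Apply Theorem 3.1 to $f(y,g(y)\pm u\delta(y))$. The required boundedness is obtained by applying $z\mapsto z/\sqrt{1+\|z\|^2}$ to $Y$ and to the values of $f$. This substitution can be undone locally because $f$ is locally bounded. Finally, let $\mathcal E$ be the closure in $\Omega$ of all discarded and exceptional sets. □

The next two propositions contain the properties of $COP(p)$ that we need. The first rests on the description of feasible directions by Dickinson and Hildebrand [4]. The second paragraph of its proof verifies the part of their result that we use.

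**Proposition 3.3.** *Let $X(s)=X+sD+o(s)$ be copositive for small $s\ge0$. Suppose that $t^\top X(s)t=o(s^2)$ for every zero $t$ of $X$ with $t^\top Dt=0$. Then $X+\lambda D\in COP(p)$ for all small $\lambda>0$.*

*Proof.* Every zero $t$ of $X$ satisfies $t^\top Dt\ge0$. Suppose that equality holds and that $(Xt)_k=0$. For $\kappa>0$,

$$0\le s^{-2}(t+\kappa se_k)^\top X(s)(t+\kappa se_k)\longrightarrow2\kappa(Dt)_k+\kappa^2X_{kk}\quad\text{as }s\downarrow0.$$

Since $\kappa$ is arbitrary, $(Dt)_k\ge0$. By (1), any zero $t$ with $t^\top Dt=0$ therefore satisfies $(X+\lambda D)t\ge0$ for small $\lambda>0$.

We show by induction on $|P|$ that $(X+\lambda D)_P$ is copositive for small $\lambda>0$. If $t^\top Dt>0$ for all zeros supported in $P$, this follows by compactness. Otherwise, fix such a zero $t$ with $t^\top Dt=0$. Every $u\ge0$ supported in $P$ can be written as $u'+\kappa t$, where $\kappa\ge0$ and $u'\ge0$ is supported in a proper subset of $P$. For small $\lambda$, independent of $u$, we obtain

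$$u^\top(X+\lambda D)u\ge u'^\top(X+\lambda D)u'\ge0.\qquad\square$$

The second proposition was suggested by Rellich's theorem, according to which the eigenvalues of an analytic symmetric matrix function of one variable involve no fractional powers [11].

**Proposition 3.4.** *Let $X(s)\in COP(p)$ and $V(s)\ge0$ be Puiseux maps of one variable with $X(s)\bullet V(s)V(s)^\top=0$. Let $\alpha>0$ be fractional, and suppose that $X^{[\gamma]}=0$ for all fractional $\gamma<\alpha$. Then*

$$X^{[\alpha]}\bullet V(0)V(0)^\top=0.$$

*Proof.* Let $t(s)$ be a column of $V(s)$ that does not vanish identically. Its support $P$ is constant for small $s>0$. Restrict all vectors and matrices to $P$. Then $X(s)t(s)=0$ by (1).

Let $\bar X$ and $\bar t$ be the integer parts of $X$ and $t$. Since $X=\bar X+s^\alpha X^{[\alpha]}+o(s^\alpha)$, we have

$$\bar Xt=-s^\alpha X^{[\alpha]}t(0)+o(s^\alpha).$$

The integer part of the left-hand side is $\bar X\bar t$. As $\alpha$ is fractional, $\bar X\bar t=o(s^\alpha)$. The symmetry of $\bar X$ now gives

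$$o(s^\alpha)=t^\top\bar X\bar t=\bar t^\top\bar Xt=-s^\alpha\,t(0)^\top X^{[\alpha]}t(0)+o(s^\alpha).$$

Thus $t(0)^\top X^{[\alpha]}t(0)=0$. Summing over the columns completes the proof. □

## 4. CoP problems near a hypersurface: solution properties

In this section the family need not be complete.

**Proposition 4.1.** *Let $(r,y)$ be analytic coordinates near a point of $\Omega$ at which $r=0$. Let $x(r,y)$ and $V(r,y)\ge0$ be Puiseux maps such that $x$ and $VV^\top$ are optimal for $r>0$. Then the expansion of $x$ contains no fractional powers.*

*Proof.* By continuity, the pair is also optimal for $r=0$. For $r>0$ the function $v=c^\top x$ is analytic. By (2), $x=\nabla_cv$ there. Hence, with $\theta$ held fixed,

$$dv=x^\top dc,\qquad c^\top dx=0,\qquad \partial x/\partial c\ \text{ is symmetric and negative semidefinite}. \tag{5}$$

Suppose that some fractional coefficient of $x$ is not identically zero. Being analytic, it vanishes identically on no open subset of the box. Thus $x$ has an analytic extension near no point of the hypersurface $\{r=0\}$ in this box. In seeking a contradiction, we may therefore move the base point along the hypersurface, shrink its neighborhood and change coordinates.

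**Step 1. Reduction to a fixed feasible set.** Suppose first that $\nabla_cr=0$ along the hypersurface. Locally, the hypersurface is then the product of a hypersurface in $\Theta$ and an open set of cost vectors. Choose coordinates $(r,y',c)$ such that $(r,y')$ are coordinates for $\theta$.

Let $\alpha$ be the least fractional exponent occurring in $x$. The matrix $\mathcal X(\theta,x)$ has no smaller fractional exponent, and its coefficient at $r^\alpha$ is $\sum_mA_m(\theta(0,y'))x_m^{[\alpha]}$. Proposition 3.4 and dual feasibility give $c^\top x^{[\alpha]}\equiv0$. By (5), also $c^\top\partial_{c_i}x^{[\alpha]}\equiv0$. Differentiating the first identity in $c_i$ yields $x_i^{[\alpha]}\equiv0$ for every $i$, a contradiction.

We may thus assume that the hypersurface is a graph $c_i=\varphi(\theta,c')$, where $c'$ collects the other entries of $c$. Use the coordinates $r=\pm(c_i-\varphi)$, $\theta$, $c'$. Fix a value of $\theta$ for which some fractional coefficient of $x$ is not identically zero in $c'$. From now on we suppress $\theta$ and write $y=c'$. The primal feasible set $C$ is then fixed, and

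$$c=\bar c(y)+rw,\qquad w=\pm e_i,$$

where $\bar c$ parametrizes a hypersurface of $\mathbb R^n$. Let $\nu(y)$ be its normal vector, scaled so that $w^\top\nu=1$.

Put $\xi(y)=x(0,y)$. After moving the base point, $\xi$ has constant rank $k$, and its image is an analytic manifold $\Sigma\subseteq C$. Let $T(y)$ be the tangent space of $\Sigma$ at $\xi(y)$.

Let $\beta$ be the least fractional exponent occurring in $x$. By (5), $\partial_rv=w^\top x$ and $\partial_{y_j}v=(\partial_j\bar c)^\top x$. If $\gamma>0$ and $x^{[\gamma-1]}\equiv0$, the first identity gives $v^{[\gamma]}\equiv0$. The second then gives $(\partial_j\bar c)^\top x^{[\gamma]}\equiv0$ for all $j$. In particular,

$$x^{[\gamma]}=a_\gamma(y)\,\nu(y)\quad\text{for }0<\gamma<1\text{ and for }\gamma=\beta, \tag{6}$$

with analytic scalar functions $a_\gamma$. We may assume that $a:=a_\beta$ vanishes nowhere.

**Step 2. The base point can be chosen so that $\nu\notin T$.** Otherwise $\nu(y)\in T(y)$ for all $y$. Since $\xi$ has constant rank, there is then an analytic curve $y(\sigma)$ along which $\xi'=\nu$, where primes denote derivatives in $\sigma$.

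For each $\sigma$, the function $\tilde\sigma\mapsto\bar c(y(\sigma))^\top\xi(y(\tilde\sigma))$ has a minimum at $\tilde\sigma=\sigma$. Hence $\bar c^\top\xi'\equiv0$. We also have $\bar c'^\top\xi'=\bar c'^\top\nu\equiv0$, so $\bar c^\top\xi''\equiv0$. At a minimum with vanishing second derivative the third derivative vanishes as well, so $\bar c^\top\xi'''\equiv0$. Differentiating $\bar c^\top\xi''\equiv0$, we get $\bar c'^\top\nu'\equiv0$.

By these identities and (6), all terms of $\bar c'^\top\partial_\sigma x$ with exponent below one vanish. Thus, as $r\downarrow0$,

$$\bar c'^\top\partial_\sigma x=O(r),\qquad w^\top\partial_rx=o(1/r),\qquad w^\top\partial_\sigma x\to w^\top\nu=1.$$

However, the Cauchy–Schwarz inequality for the semidefinite matrix $\partial x/\partial c$ gives

$$(w^\top\partial_\sigma x)^2\le(w^\top\partial_rx)(\bar c'^\top\partial_\sigma x)\to0.$$

This is a contradiction. Hence we may assume that $\nu(y)\notin T(y)$ on the whole neighborhood.

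**Step 3. We have $\beta>1$.** Suppose that $\beta<1$, and put $h=a\nu$. Then $x=\xi+r^\beta h+o(r^\beta)$. Since $w^\top\partial_rx\le0$ by (5), we have $a<0$. The optimality of $\xi$ for $\bar c$ and of $x$ for $\bar c+rw$ gives

$$0\le\bar c^\top(x-\xi)\le-rw^\top(x-\xi)=O(r^{1+\beta})=o(r^{2\beta}). \tag{7}$$

In particular, $\bar c^\top h=0$.

Let $F(y)$ be the closed convex cone of cost vectors for which $\xi(y)$ is optimal over $C$. It lies in $T(y)^\perp$, because $\Sigma\subseteq C$. Its elements have nonnegative products with $h(y)$, because $x(r,y)\in C$. We claim that the base point $y^*$ can be chosen so that

$$\bar c(y^*)\in\operatorname{ri}F',\qquad\text{where }F':=F(y^*)\cap h(y^*)^\perp. \tag{8}$$

Let $g(y)$ be the unit vector along the orthogonal projection of $h(y)$ onto $T(y)^\perp$. This projection is nonzero by Step 2. Choose $y^*$ so that the map $(\xi,g)$ has constant rank near it. Write $F=F(y^*)$ and $T=T(y^*)$, and put

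$$\Gamma=\{\bar c(y):\ \xi(y)=\xi(y^*)\}\subseteq F.$$

This manifold has dimension $n-1-k$, so it is a hypersurface of $T^\perp$. At each of its points $\bar c(y)$, the vector $g(y)$ is an inner normal of $F$ within $T^\perp$.

If $\dim F=n-1-k$, then $\Gamma$ is open in the affine hull of $F$. Hence $\bar c(y^*)\in\operatorname{ri}F$ and $F'=F$, which gives (8).

Otherwise $F$ has nonempty interior in $T^\perp$, and its boundary is a topological hypersurface containing $\Gamma$. By invariance of domain, this boundary coincides with $\Gamma$ near $\bar c(y^*)$. Since $\Gamma$ is smooth, the inner unit normal of $F$ is unique at each point of $\Gamma$. A point $\bar c(y)\in\Gamma$ therefore lies in $F'$ exactly when $g(y)=g(y^*)$. So near $\bar c(y^*)$ the convex set $F'$ is the image under $\bar c$ of a level set of $(\xi,g)$, which is a manifold without boundary. This proves (8).

Now fix $y=y^*$, and put $D=\sum_mA_mh_m$. Let $t$ be a zero of $\mathcal X(\xi)$ with $t^\top Dt=0$. The vector $c_t=(t^\top A_mt,\ m\in[n])$ satisfies $c_t^\top(x'-\xi)=t^\top\mathcal X(x')t\ge0$ for all $x'\in C$, and $c_t^\top h=0$. Thus $c_t\in F'$. By (8), $\bar c-\kappa c_t\in F$ for some $\kappa>0$. With (7), this yields

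$$0\le\kappa\,t^\top\mathcal X(x)t=\kappa\,c_t^\top(x-\xi)\le\bar c^\top(x-\xi)=o(r^{2\beta}).$$

Proposition 3.3 with $s=r^\beta$ shows that $\xi+\lambda h\in C$ for some $\lambda>0$. Consequently,

$$\bar c^\top\xi+rw^\top x\le(\bar c+rw)^\top x\le(\bar c+rw)^\top(\xi+\lambda h)=\bar c^\top\xi+r(w^\top\xi+\lambda a).$$

Hence $w^\top(x-\xi)\le\lambda a<0$ for all small $r>0$. This is impossible, since $x\to\xi$.

**Step 4. The case $\beta>1$ is also impossible.** We exchange one cost coordinate for a primal coordinate, as in a partial Legendre transformation. By Step 2, there is an analytic function $\rho$ near $\xi(y^*)$ that vanishes on $\Sigma$ and satisfies $\nabla\rho(\xi)^\top\nu\ne0$.

Put $s=\rho(x(r,y))$. This Puiseux function has no terms with exponent below one, and its coefficient at $r^\beta$ is $a\,\nabla\rho(\xi)^\top\nu\ne0$. After moving the base point and possibly changing the sign of $\rho$, we have

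$$s=r^\eta\,u(r,y),\qquad\eta\ge1, \tag{9}$$

where $u$ is a positive Puiseux function.

Since $\nabla\rho(\xi)^\top\nu\ne0$, the implicit function theorem applies to the equation

$$c=\bar c(z)+\mu\nabla\rho(x). \tag{10}$$

It determines $z\in\mathbb R^{n-1}$ and $\mu\in\mathbb R$ as analytic functions of $(x,c)$. Along our solutions they are Puiseux maps of $(r,y)$, with $z(0,y)=y$ and $\mu(0,y)=0$.

Let $q$ be a common denominator of the exponents. By (9), the map $(r^{1/q},y)\mapsto(s^{1/(q\eta)},z)$ is a local analytic diffeomorphism. Hence $x$, $V$ and $\mu$ are Puiseux maps of $(s,z)$. By (5) and (10), $\bar c(z)^\top dx+\mu\,ds=0$, that is,

$$\bar c(z)^\top\partial_{z_j}x=0\ \ \forall j,\qquad\mu=-\bar c(z)^\top\partial_sx. \tag{11}$$

Suppose that the expansion of $x$ in $s$ has a least fractional exponent $\alpha$, with coefficient $b(z)\not\equiv0$. Proposition 3.4 gives $\bar c^\top b\equiv0$, and (11) gives $\bar c^\top\partial_jb\equiv0$. Thus $(\partial_j\bar c)^\top b\equiv0$ for all $j$, so $b$ is a multiple of $\nu$. On the other hand, comparing the coefficients of $s^\alpha$ in $\rho(x)=s$ gives $\nabla\rho(\xi)^\top b\equiv0$. Hence $b\equiv0$, and no such $\alpha$ exists.

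Therefore $x$ is analytic in $(s,z)$. By (11) and (10), so are $\mu$ and $c$, and hence so are $r$ and $y$. By (9), $r$ has exact order $s^{1/\eta}$, where $0<1/\eta\le1$. Analyticity forces $\eta=1$. Then $(s,z)\mapsto(r,y)$ is a local analytic diffeomorphism, and $x$ is analytic in $(r,y)$. This contradicts $a\ne0$. □

## 5. Perturbed CoP problems

We can now prove the main result.

**Theorem 5.1.** *For every family there are definable sets $\mathcal E\subseteq\mathcal H\subset\Omega$, closed in $\Omega$, such that $\mathcal E$ has codimension at least two, $\mathcal H\setminus\mathcal E$ is an analytic hypersurface (possibly empty), and the following holds. Every $d^*\in\Omega\setminus\mathcal E$ has a neighborhood $\mathcal O$ that is disjoint from $\mathcal H$ if $d^*\notin\mathcal H$, and is divided by $\mathcal H$ into two components otherwise. Let $G$ be a component of $\mathcal O\setminus\mathcal H$.*

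*(a) There is an analytic map $x^G$ on the whole of $\mathcal O$ such that $x^G(d)$ is the unique solution of $\mathbf P(d)$ for $d\in G$.*

*If the family is complete, then the following statements also hold.*

*(b) There is an analytic map $U^G$ on $\mathcal O$ such that $U^G(d)$ is the unique solution of $\mathbf D(d)$ for $d\in G$.*

*(c) There are a collection $\mathcal P$ and analytic maps $W^G(P)$, $P\in\mathcal P$, on $\mathcal O$ such that $x^G$, $W^G$, $U^G$ satisfy (3) and (4). Moreover, for $d\in G$, system (3) has solutions with $X_P\succeq0$ and $W(P)\succeq0$ for all $P\in\mathcal P$, and each of them gives the pair $(x^G(d),U^G(d))$.*

*(d) Let $d^*\in\mathcal H$, and let $(x^\pm,U^\pm)$ be the values of the two branches at $d^*$. The optimal sets at $d^*$ are the segments $[x^-,x^+]$ and $[U^-,U^+]$, and at least one of them is a single point.*

*Proof.* By definable choice, there are definable maps $x(d)$ and $V(d)\in\mathbb R_+^{p\times N}$ on $\Omega$ such that $x(d)$ and $V(d)V(d)^\top$ are optimal. They are locally bounded. Apply Corollary 3.2 to the map consisting of $x$, $V$ and the 0–1 pattern of nonzero entries of $V$. This gives $\mathcal H$ and $\mathcal E$. Let $\mathcal O$ be a small box around $d^*$, taken in the coordinates of the corollary if $d^*\in\mathcal H$. The supports of the columns of $V$ are constant on $G$.

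(a), (b) The restriction of $x$ to $G$ extends to an analytic map $x^G$ on $\mathcal O$. For $d^*\notin\mathcal H$ this is immediate, and for $d^*\in\mathcal H$ it follows from Proposition 4.1. On $G$, the value $v$ agrees with the analytic function $v^G=c^\top x^G$. By (2), the primal solution on $G$ is unique and equals $\nabla_cv^G$. For a complete family, the dual solution on $G$ is also unique and equals $U^G:=-\nabla_{A_0}v^G$.

(c) Let $\mathcal P$ consist of the supports of the nonzero columns of $V$ on $G$. Let $W(P)$ be the sum of $t_Pt_P^\top$ over the columns $t$ with support $P$. By (1), these matrices solve (3) and (4) on $G$, and all $X_P$ and $W(P)$ are positive semidefinite.

If $d^*\notin\mathcal H$, the maps $W(P)$ are analytic, and we take $W^G=W$. Otherwise they are Puiseux maps, and we let $W^G(P)$ be their integer parts. After substitution of $x^G$ and $U^G$, equations (3) and (4) are linear in $W$, with analytic coefficients and right-hand sides. The integer parts therefore satisfy them on $G$, and by analytic continuation on $\mathcal O$.

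Now let $(x',W')$ be any solution of (3) at $d=(\theta',A_0,c)\in G$ with positive semidefinite blocks, and let $X'$, $U'$ be the associated matrices. Take the products of its blocks with the semidefinite blocks constructed above at nearby data points. For $\tilde c$ near $c$ and $\tilde A_0$ near $A_0$, this gives

$$\tilde c^\top x'-v(\theta',A_0,\tilde c)\ge0,\qquad v(\theta',\tilde A_0,c)+\tilde A_0\bullet U'\ge0.$$

At $\tilde c=c$ and $\tilde A_0=A_0$, the two left-hand sides add up to $X'\bullet U'$, which is zero by (3). Both are therefore minimal there. Hence $x'=\nabla_cv(d)$ and $U'=-\nabla_{A_0}v(d)$.

(d) Let $v^\pm$ be the analytic value functions of the sides $\pm r>0$. They agree on $\{r=0\}$ because $v$ is continuous. Thus $v^+-v^-=\kappa r$ with an analytic function $\kappa$, and

$$v=v^-+\kappa\max\{r,0\}\quad\text{on }\mathcal O.$$

The derivative of $v$ at $d^*$ in a direction $\delta$ is

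$$\langle\nabla v^-(d^*),\delta\rangle+\kappa(d^*)\max\{\langle\nabla r(d^*),\delta\rangle,0\}.$$

This function is concave in the $c$-directions and convex in the $A_0$-directions. By (2), the optimal sets are therefore the stated segments, with $x^+-x^-=\kappa\nabla_cr$ and $U^+-U^-=-\kappa\nabla_{A_0}r$ at $d^*$. If $x^+\ne x^-$, concavity forces $\kappa(d^*)<0$. If $U^+\ne U^-$, convexity forces $\kappa(d^*)>0$. These two cases exclude each other. □

The matrices $W(P)$ in (c) need not be unique, and we do not claim that the analytic choice $W^G(P)$ is positive semidefinite. It is the pair $(x,U)$ that is determined by (3) and the semidefiniteness conditions.

We turn to problems with one parameter. In the next theorem, $C^k$ may stand for any $1\le k\le\infty$ or for real analyticity.

**Theorem 5.2.** *Near a compact interval $I$, let $c(\varepsilon)$ and $A_0(\varepsilon)$ be of class $C^k$, and let $A_1(\varepsilon),\dots,A_n(\varepsilon)$ be analytic (for example, constant) and linearly independent at each $\varepsilon$. For almost every $(\Delta c,\Delta A)\in\mathbb R^n\times\mathbb S(p)$, the problems with data $c(\varepsilon)+\Delta c$ and $A_0(\varepsilon)+\Delta A$ have the following property. Every compact interval $I_0\subseteq I$ on which both problems are strictly feasible has a finite partition $\varepsilon_0<\dots<\varepsilon_L$ such that:*

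*(i) on each $(\varepsilon_{i-1},\varepsilon_i)$, the solutions $x(\varepsilon)$ and $U(\varepsilon)$ are unique, and they extend to $C^k$ functions on $[\varepsilon_{i-1},\varepsilon_i]$;*

*(ii) these extensions are obtained through (4) from a $C^k$ solution of (3) on $[\varepsilon_{i-1},\varepsilon_i]$ with a fixed collection $\mathcal P_i$;*

*(iii) at each $\varepsilon_i$ with $0<i<L$, the optimal sets are the segments joining the one-sided limits, and at most one of $x(\cdot)$ and $U(\cdot)$ jumps.*

*If $A_0(\varepsilon)$ is also analytic, then (i) holds for the primal solution with $\Delta A=0$ and almost every $\Delta c$.*

*Proof.* Apply Theorem 5.1 to the complete family with $d=(\varepsilon,A_0,c)$, where $\varepsilon$ ranges over an open interval slightly larger than $I$. Let $M$ be the dimension of this data space. The shifted curves of data are the fibers of the $C^1$ submersion

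$$\pi(\varepsilon,A_0,c)=(c-c(\varepsilon),\ A_0-A_0(\varepsilon)),$$

whose target has dimension $M-1$.

The set $\pi(\mathcal E)$ has measure zero, because $\mathcal E$ is a finite union of manifolds of dimension at most $M-2$. By Sard's theorem, the critical values of $\pi$ restricted to $\mathcal H\setminus\mathcal E$ also have measure zero. Class $C^1$ suffices here, since the source and the target have equal dimensions.

For any other shift, the curve avoids $\mathcal E$ and meets $\mathcal H$ transversally. The parameter values in $I_0$ at which it meets $\mathcal H$ form a closed discrete set, hence a finite one. By compactness, we can add finitely many further points so that each closed subinterval is mapped into one neighborhood $\mathcal O$ from Theorem 5.1. Its interior is then mapped into one component $G$. Composing the analytic branches with the curve gives (i) and (ii). Statement (iii) follows from (d) at points of $\mathcal H$, and from (a) and (b) at the added points.

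For the last assertion, repeat the argument with $d=(\varepsilon,c)$ and $\pi(\varepsilon,c)=c-c(\varepsilon)$, using only (a). □

The proof shows that the conclusions hold without any shift whenever the curve avoids $\mathcal E$ and meets $\mathcal H$ transversally. If the original problems are strictly feasible on $I$, one can take $I_0=I$ for all sufficiently small admissible shifts.

**Remark 5.3.** Statements (a), (b) and (d) of Theorem 5.1 also hold for semidefinite problems. In the proofs, $V$ is then unrestricted in sign, and zeros are nonzero kernel vectors. The proof of Proposition 3.4 applies with $P=[p]$. Proposition 3.3 carries over because $X\succeq0$ if and only if $\begin{pmatrix}X&-X\\-X&X\end{pmatrix}$ is copositive.

### 5.1. Particular cases

**Case 1.** The data covered by Theorem 2.1 are points at which a single branch suffices.

**Proposition 5.4.** *Let $A_1,\dots,A_n$ be constant, and let (A1)–(A4) hold at $d^*=(A_0^*,c^*)$ with $c^*\ne0$. Then statements (a)–(c) of Theorem 5.1 hold with $G=\mathcal O$ for some neighborhood $\mathcal O$ of $d^*$, and with $\mathcal P=\{P_*(s):s\in S\}$.*

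*Proof.* The Jacobian of (3) is nonsingular at $(x^*,W^*)$. Hence (3) has an analytic semialgebraic solution $(x(d),W(d))$ near $d^*$. If the data points at which it is not optimal accumulated at $d^*$, curve selection would give an analytic curve of data contradicting Theorem 2.1. So it is optimal near $d^*$, the function $v$ is analytic there, and (2) gives uniqueness.

By (3), $(X_P+W(P))^2=(X_P-W(P))^2$. Since $X_P+W(P)\succ0$ near $d^*$, this sum is the matrix absolute value of $X_P-W(P)$. Thus $X_P\succeq0$ and $W(P)\succeq0$. The rest of (c) follows as in the proof of Theorem 5.1. □

**Case 2.** If only (A1) and (A2) hold, Proposition 3.3 gives a first-order result that needs no genericity.

**Proposition 5.5.** *Let $c,A_0,\dots,A_n$ be analytic in $\varepsilon$, and let (A1) and (A2) hold at $\varepsilon=0$. For some $\bar\varepsilon>0$ there is a continuous path of optimal pairs on $[-\bar\varepsilon,\bar\varepsilon]$ that is $C^1$ on $[-\bar\varepsilon,0]$ and on $[0,\bar\varepsilon]$.*

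*Proof.* It suffices to consider $\varepsilon\ge0$. Definable choice and Puiseux's theorem give Puiseux maps $x(\varepsilon)$ and $V(\varepsilon)\ge0$ such that $x$ and $U=VV^\top$ are optimal. By (A1), this pair starts at $(x^*,U^*)$. We have to exclude exponents in $(0,1)$. Suppose that

$$(x,U)=(x^*,U^*)+s(h,H)+o(s),\qquad s=\varepsilon^\beta,\quad0<\beta<1,\quad(h,H)\ne0.$$

We have $A_m(0)\bullet(U-U^*)=O(\varepsilon)$ for $m\in[n]$, and $X-X^*=\sum_mA_m(0)(x_m-x_m^*)+O(\varepsilon)$. Hence $A_m(0)\bullet H=0$ for $m\in[n]$, and

$$0\le X\bullet U^*\le X\bullet U^*+X^*\bullet U=-(X-X^*)\bullet(U-U^*)=O(\varepsilon s)=o(s^2).$$

In particular, $c(0)^\top h=0$. By (A2), for each zero $t$ of $X^*$ there is $\kappa>0$ with $U^*-\kappa tt^\top\in CP(p)$. Thus $t^\top Xt=o(s^2)$. By Proposition 3.3, $x^*+\lambda h$ is feasible, and hence optimal, for small $\lambda>0$. So $h=0$ and $X-X^*=o(s)$.

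A column $t$ of $V$ with support $P$ now satisfies $X_P^*t_P=o(s)$, by (1). By Hoffman's bound [8], $t_P$ lies within $o(s)$ of the cone $\{u\ge0:X_P^*u=0\}$. Therefore $U$ lies within $o(s)$ of $CP(p)\cap X^{*\perp}$, and $H$ belongs to the span of this cone. By (A2), $U^*+\lambda H$ is optimal for small $\lambda$. Thus $H=0$, a contradiction. □

## 6. Examples

**Example 6.1.** Theorem 5.2 allows three kinds of breakpoints: corners, primal jumps and dual jumps. Each of them occurs and survives small shifts of the data.

For the problem

$$\min\ x\quad\text{s.t. }\begin{pmatrix}x&-\varepsilon\\-\varepsilon&1\end{pmatrix}\in COP(2),$$

the solutions are $x=\varepsilon_+^2$ and $U=tt^\top$, where $\varepsilon_+=\max\{\varepsilon,0\}$ and $t=(1,\varepsilon_+)^\top$. The dual path has a corner where the off-diagonal entry changes sign. Conditions (A1) and (A2) hold at $\varepsilon=0$, so Proposition 5.5 cannot be made two-sided.

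For the problem of minimizing $\varepsilon x$ subject to $\operatorname{diag}(x,1-x)\in COP(2)$, the primal solution jumps where the cost changes sign.

Finally, consider

$$\min\ 2(x_1+\dots+x_5)\quad\text{s.t. }\begin{pmatrix}x_1&x_4&\varepsilon\\x_4&x_2&x_5\\\varepsilon&x_5&x_3\end{pmatrix}\in COP(3).$$

Since $CP(3)$ consists of the nonnegative positive semidefinite matrices, the dual feasible matrices are

$$\begin{pmatrix}2&1&u\\1&2&1\\u&1&2\end{pmatrix},\qquad0\le u\le2.$$

The dual objective is $-2\varepsilon u$, so the dual solution jumps from $u=2$ to $u=0$ at $\varepsilon=0$.

For $\varepsilon>0$ the optimal matrix is $X^*=\varepsilon(e_1e_3^\top+e_3e_1^\top)$. Its minimal zeros are $e_1,e_2,e_3$, and the sets $P_*(s)$ are $\{1,2\}$ and $\{2,3\}$. Since $X^*e_2=0$, condition (A3) fails. The optimal matrix keeps this form under all small changes of $(A_0,c)$, because $x$ absorbs five entries of $A_0$ and the tridiagonal dual matrix stays in $CP(3)$. Thus Theorem 2.1 is inapplicable on an open set of data.

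**Example 6.2.** The codimension of $\mathcal E$ cannot be increased. Let $\mathbf J$ be the $2\times2$ matrix of ones, and put

$$Q(u,z)=\begin{pmatrix}1&-1-u\\-1-u&1+2u+z\end{pmatrix},\qquad\mathcal X(x)=\begin{pmatrix}Q(x_1,x_2)&\mathbf J\\\mathbf J&Q(x_2,x_3)\end{pmatrix}.$$

This matrix is copositive exactly when its two diagonal blocks are. Near $x=0$, the constraints therefore read $x_2\ge x_1^2$ and $x_3\ge x_2^2$. For $c=(-4\varepsilon,0,1)^\top$ and small $|\varepsilon|$, the unique solution is

$$x(\varepsilon)=(\varepsilon^{1/3},\ \varepsilon^{2/3},\ \varepsilon^{4/3})^\top.$$

The primal problem is strictly feasible and its optimal set is nonempty and bounded, so these data lie in $\Omega$.

After a small change of $A_0$, the local constraints become $x_2\ge q_1(x_1)$ and $x_3\ge q_2(x_2)$, where $q_1$ and $q_2$ are strictly convex quadratics. Let $u_*$ minimize $q_1$. If $c$ is near $(0,0,1)^\top$ and $c_2=-c_3q_2'(q_1(u_*))$, the problem reduces to minimizing $c_1x_1+\kappa(x_1-u_*)^4$ with some $\kappa>0$. Hence $x_1-u_*$ is a nonzero multiple of $c_1^{1/3}$. No finite set of analytic branches can describe this behavior at $c_1=0$. So $\mathcal E$ must contain the codimension-two manifold given locally by

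$$c_1=0,\qquad c_2=-c_3q_2'(q_1(u_*)).$$

The example also shows that the shift in Theorem 5.2 cannot be omitted.

**Example 6.3.** Theorems 5.1 and 5.2 do not follow from semialgebraicity alone. Let $K=\{z\in\mathbb R^3:z_3\ge(z_1^4+z_2^4)^{1/4}\}$, and minimize $\varepsilon x_1+x_2$ subject to $(x_1,x_2,1)\in K$. The solution satisfies $x_1\sim-\varepsilon^{1/3}$ as $\varepsilon\to0$. A small shift of the data translates and rescales the feasible set, and moves the parameter value at which the first cost coefficient vanishes. At that value the derivative of $x_1$ is still unbounded.

## 7. Conclusion

For strictly feasible pairs of dual CoP problems with linearly independent constraint matrices, we have shown that, outside a set of data of codimension at least two, the solutions are locally given by at most two analytic branches of bilinear systems of the type introduced in [13]. A generic smooth one-parameter family therefore has a piecewise smooth solution path on every compact interval of strict feasibility. Its only singularities are corners, primal jumps and dual jumps.

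Two questions remain open. We have not given an explicit test, in terms of minimal zeros, for a data point to lie outside $\mathcal E$. We have also not described the solutions as the data approach the boundary of $\Omega$.
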